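\documentclass[a4paper,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand*{\FN}{\mathit{FN}}
\newcommand*{\FQ}{\mathit{FQ}}
\DeclareMathOperator{\lcm}{lcm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}{Example}
\title{Imitating Mixed Equilibria by Cycles of Fixed Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Sakahara and Sato imitate an $n$-player mixed equilibrium with common denominator $m$ by deterministic cycles that repeat together every $m^n$ periods, assuming that the players are unaware of the cycles.
This paper determines the cost of dropping that assumption when each player may rewrite her cycle, but may neither change its length nor react to past play.
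A rational profile has an imitation that looks exact to every player if and only if the players' denominators are pairwise coprime.
Otherwise the shortest common period with error $\varepsilon$ is $\Theta(\varepsilon^{-\alpha})$, for an explicit exponent $\alpha$ depending on the profile.
However many players there are, $\alpha<4$, and the constant $4$ cannot be lowered.
The lower bound holds for all $\varepsilon$-equilibria in cycles of an explicit zero-sum game.
Over all games with payoffs in $[-1,1]$ and a fixed, sufficiently large number of actions, the worst-case exponent is exactly $4-2/\lceil n/2\rceil$.
For uniform strategies and relative error $m^{-\gamma n}$, the shortest period is $m^{(1+o(1))\psi n}$ as $n\to\infty$, where $\psi=(1+\gamma)^2$ for $\gamma\le1$ and $\psi=4\gamma$ for $\gamma\ge1$.
\end{abstract}

\section{Introduction}

In their study of hugely repeated games, Sakahara and Sato \cite[Section 7.3]{SS} propose to read a mixed equilibrium as a deterministic pattern seen from far away.
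If all its probabilities are multiples of $1/m$, player $i$ repeats a cycle of $m^i$ pure actions.
In a block of $m^n$ periods, which they call a \textit{mixed unit}, every action profile then occurs with its equilibrium frequency.
They assume that the players cannot change the lengths of the cycles and are unaware of the cycles themselves.

The second assumption carries much of the weight.
The length of the last player's cycle is a multiple of all the others, so her position in her own cycle determines what everybody else does.
The present paper keeps the lengths fixed, lets each player rewrite her own cycle, and asks how long a unit must then be.
Deviations that react to past play are not considered.

Suppose, for example, that every player has to imitate a fair coin.
Cycles of pairwise coprime lengths are independent of each other.
However, all but one of these lengths are odd, and a cycle of odd length $p$ has a bias of order at least $1/p$.
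An error of $\varepsilon$ thus costs a common period of order $\varepsilon^{-(n-1)}$.
Shared factors shorten the period, but they also leak information.
It turns out that the best choice of shared factors keeps the exponent below $4$ for every number of players.

There are four results.
First, a rational profile has an exact unit if and only if the players' denominators are pairwise coprime (Proposition \ref{exact}).
Second, for every fixed rational profile, the length of the shortest unit with error $\varepsilon$ is determined up to a constant factor (Theorem \ref{rational}).
Third, for $n$-player games with payoffs in $[-1,1]$ and at most $k\ge4n-2$ actions each, the shortest $\varepsilon$-equilibrium in cycles has worst-case length $\Theta(\varepsilon^{-(4-2/\lceil n/2\rceil)})$, with constants depending on $n$ and $k$ (Theorem \ref{all}).
Fourth, for uniform strategies on $m$ actions, the logarithm of the shortest length is determined asymptotically as $n\to\infty$, uniformly in the relative error (Theorem \ref{many}).
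In particular, a fixed relative error can be reached with length $m^{(1+o(1))n}$, and no shorter order in the exponent is possible.

The closest earlier construction is that of \cite{SS}, which does not treat these deviations or give lower bounds.
Other restrictions on randomisation have been studied through finite automata \cite{BP} and limited supplies of random bits \cite{BF,HNU}.
The advantage of coprime periods is familiar from predator--prey models \cite{GSM}.
The linear programmes that give the exponents are known from the theory of directed cuts \cite{AGGYZ,ABGLS}, and no novelty is claimed for their values.
The contribution is to show that they govern the length of mixed units, with matching lower bounds and constructions.

\section{Cycles and Mixed Units}

Let $G$ be a strategic game with players $I=\{1,\ldots,n\}$, $n\ge2$, finite action sets $A_i$ and payoff functions $U_i$.
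For a mixed profile $\sigma$, write $\sigma_{-i}(a_{-i})=\prod_{j\ne i}\sigma_j(a_j)$.
If $\sigma_j$ has rational probabilities, their least common denominator $m_j$ is called the \textit{denominator} of $\sigma_j$.
The exponent of a prime $q$ in an integer $p$ is $v_q(p)$, and $[\,\cdot\,]$ is the indicator of a statement.
All numbers are ordinary ones until Section \ref{huge}.

\begin{defn}
A \textit{cycle} of player $i$ is a positive integer $p_i$ together with a function $f_i:\Z\to A_i$ satisfying $f_i(t+p_i)=f_i(t)$.
The \textit{length} of a profile $f$ of cycles is $L=\lcm(p_1,\ldots,p_n)$.
The payoff of player $i$ is $\E\,U_i(f(t))$, where $t$ is uniform modulo $L$.
The profile is an \textit{$\varepsilon$-equilibrium in cycles} if no player $i$ gains more than $\varepsilon$ by replacing $f_i$ with another $p_i$-periodic function.\footnote{In the terms of Aumann \cite{Aumann}, the date is a correlation device which sends player $i$ the signal $t\bmod p_i$.}
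\end{defn}

Nothing changes if $t$ is taken uniform modulo a multiple of $L$.
Some restriction on deviations is unavoidable.
In matching pennies with payoffs $\pm1$, if the player with the longer cycle could adopt the length of the other, she would earn $1$.
Her opponent can secure $0$ by a constant action, so one of the two could gain at least $1/2$.

Let $\pi_i^b$ denote the distribution of $f_{-i}(t)$ given $t\equiv b\pmod{p_i}$.
It describes what player $i$ faces at position $b$ of her cycle.

\begin{defn}
For $0\le\varepsilon<1$, a profile of cycles is an \textit{$\varepsilon$-unit} of $\sigma$ if
\begin{equation}\label{unit}
|\pi_i^b(a_{-i})-\sigma_{-i}(a_{-i})|\le\varepsilon\,\sigma_{-i}(a_{-i})
\qquad\text{for all } i,\ b \text{ and } a_{-i}.
\end{equation}
A $0$-unit is called \textit{exact}.
The least length of an $\varepsilon$-unit is denoted $\Lambda(\sigma,\varepsilon)$.
\end{defn}

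Summing (\ref{unit}) gives the same inequality for the conditional distribution of each single opponent.
In particular, every $f_j$ takes values in the support of $\sigma_j$.
For $\varepsilon>0$ a unit always exists: approximate each $\sigma_j$ within its support by a cycle, using large distinct primes as lengths.

\begin{lemma}\label{uniteq}
Let $\sigma$ be a Nash equilibrium with $\sum_{a_{-i}}\sigma_{-i}(a_{-i})|U_i(a_i,a_{-i})|\le1$ for all $i$ and $a_i$.
Then every $\varepsilon$-unit of $\sigma$ is a $2\varepsilon$-equilibrium in cycles.
Each action profile $a$ occurs in it with frequency between $(1-\varepsilon)^2\sigma(a)$ and $(1+\varepsilon)^2\sigma(a)$.
\end{lemma}

\begin{proof}
The payoffs of any action against $\pi_i^b$ and against $\sigma_{-i}$ differ by at most $\varepsilon$, and $f_i(b)$ is a best reply to $\sigma_{-i}$.
This gives the first claim.
For the second, apply (\ref{unit}) for player 1 at the positions where $f_1(b)=a_1$, and bound the proportion of these positions by (\ref{unit}) for player 2.
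\end{proof}

\begin{ex}[Bach or Stravinsky]\label{bos}
The payoffs are $(2,1)$ at BB, $(1,2)$ at SS, and $0$ otherwise.
In \cite{SS} the equilibrium $((\frac23,\frac13),(\frac13,\frac23))$ is imitated by the cycles BBS and BBBSSSSSS.
The second player earns $2/3$.
By rewriting her cycle as BBSBBSBBS she earns $4/3$.
This does not contradict \cite{SS}, where she is unaware of the cycles, but it shows that the assumption is needed there.
\end{ex}

\section{Exact Units}

The basic quantity is the part of $j$'s cycle that player $i$ cannot see,
\[
r_{ij}=\frac{p_j}{\gcd(p_i,p_j)}.
\]
Note that $r_{ij}$ and $r_{ji}$ are always coprime.

\begin{lemma}\label{grain}
Given $t\equiv b\pmod{p_i}$, the residue of $t$ modulo $p_j$ is uniform on $r_{ij}$ equally spaced values.
Hence the conditional probabilities of $j$'s actions are multiples of $1/r_{ij}$.
The values of $\pi_i^b$ are multiples of $p_i/L$.
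\end{lemma}

\begin{proof}
Write $t=b+p_is$ with $s$ uniform modulo $L/p_i$.
Then $p_is$ is uniform on the subgroup of $\Z/p_j$ generated by $\gcd(p_i,p_j)$, which has $r_{ij}$ elements.
\end{proof}

\begin{prop}\label{exact}
A profile $\sigma$ has an exact unit if and only if it is rational and $m_1,\ldots,m_n$ are pairwise coprime.
In that case $\Lambda(\sigma,0)=m_1\cdots m_n$.
\end{prop}

\begin{proof}
In an exact unit, Lemma \ref{grain} shows that $\sigma_j$ is rational and that $m_j$ divides $r_{ij}$ for all $i\ne j$.
Since $r_{ij}$ and $r_{ji}$ are coprime, so are $m_j$ and $m_i$.
Each $m_j$ divides $L$, and hence so does their product.
Conversely, if the denominators are pairwise coprime, cycles of lengths $m_j$ with frequencies $\sigma_j$ are independent by the Chinese remainder theorem.
\end{proof}

For two players the same obstruction applies to every exact equilibrium.

\begin{prop}\label{two}
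In a two-player game, the distribution of action profiles in any $0$-equilibrium in cycles is an average of rational Nash equilibria whose two denominators are coprime.
\end{prop}

\begin{proof}
Condition on $t\equiv c\pmod{\gcd(p_1,p_2)}$.
The residues modulo $p_1$ and $p_2$ are then independent and uniform on $r_{21}$ and $r_{12}$ values.
So the actions have a product distribution $\sigma_1^c\otimes\sigma_2^c$ with coprime denominators.
At every position compatible with $c$, player $i$ faces $\sigma_{-i}^c$ and must play a best reply.
Thus $\sigma^c$ is a Nash equilibrium.
\end{proof}

\begin{ex}[Bach or Stravinsky continued from Example \ref{bos}]
Both denominators of the mixed equilibrium equal $3$, and the only other equilibria are BB and SS.
So in every $0$-equilibrium in cycles the two players choose the same action in every period.
No choice of lengths reproduces the mixed equilibrium exactly.
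\end{ex}

\section{Prime Factors of Cycles}

To measure the cost of making many of the $r_{ij}$ large, let $\Omega$ be the set of prime powers $q^e$, $e\ge1$, that divide $L$.
Give $q^e$ the mass $\log q$, and let $T_i\subseteq\Omega$ consist of the prime powers dividing $p_i$.
The resulting measure $\mu$ satisfies
\begin{equation}\label{measure}
\mu(\Omega)=\log L,\qquad
\mu(\Omega\setminus T_i)=\log(L/p_i),\qquad
\mu(T_j\setminus T_i)=\log r_{ij}.
\end{equation}

\begin{defn}
A set $S\subseteq I$ \textit{serves} the ordered pair $(i,j)$ if $j\in S$ and $i\notin S$.
For a set $D$ of ordered pairs of distinct players, let
\[
\kappa(D)=\min\Bigl\{\sum_Sw_S\ ;\ w\ge0,\ \sum_{S\text{ serves }(i,j)}w_S\ge1\text{ for all }(i,j)\in D\Bigr\}.
\]
Let $\alpha_n$ be its value for $D=\{(i,j)\,;\,j<i\}$, and $\beta_n$ its value for the set of all pairs.
\end{defn}

\begin{lemma}\label{cover}
If $R>1$ and $r_{ij}\ge R$ for all $(i,j)\in D$, then $L\ge R^{\kappa(D)}$.
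\end{lemma}

\begin{proof}
Let $w_S$ be the mass of the elements of $\Omega$ that lie in $T_j$ exactly for $j\in S$, divided by $\log R$.
By (\ref{measure}) these weights are feasible and sum to $\log L/\log R$.
\end{proof}

The next inequality will be used twice.
For $M,E\ge0$ define
\[
\Psi(M,E)=\begin{cases}(M+E)^2/M&\text{if }E<M,\\4E&\text{if }E\ge M.\end{cases}
\]
This function is homogeneous of degree one.
As a function of $E$ it is continuous and increasing, with slope at most $4$.

\begin{lemma}\label{sets}
Let $T_1,\ldots,T_N$ be subsets of a finite set $\Omega$ with a measure $\mu$ of total mass $H>0$, and let $\ell=\lfloor\sqrt N\rfloor\ge2$.
Suppose that $\mu(T_j\setminus T_i)\ge E$ for $j<i$, and $\mu(\Omega\setminus T_i)\ge M+E$ for all $i$.
Then $(1+8/\ell)H\ge\Psi(M,E)$.
\end{lemma}

\begin{proof}
By the pigeonhole principle, there are $\ell$ of the sets whose masses differ by at most $H/\ell$.
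Since $\mu(T_j\setminus T_i)-\mu(T_i\setminus T_j)=\mu(T_j)-\mu(T_i)$, any two of them satisfy $\mu(T_j\setminus T_i)\ge E-H/\ell$ in both orders.
Let $x(\omega)$ be the fraction of these sets that contain $\omega$, and let $\bar x=H^{-1}\int x\,d\mu$.
Summing over ordered pairs and using concavity gives
\[
\ell(\ell-1)(E-H/\ell)\le\ell^2\int x(1-x)\,d\mu\le\ell^2H\bar x(1-\bar x).
\]
Put $E'=\max(0,E-2H/\ell)$ and $y=H(1-\bar x)$.
Since $E\le H$, it follows that $y(H-y)/H\ge E'$.
The second hypothesis gives $y\ge M+E'$.

The first of these inequalities implies $H\ge4E'$.
If $M>E'$, then $y>2E'$, and
\[
H\ge\frac{y^2}{y-E'}\ge\frac{(M+E')^2}{M},
\]
because $y^2/(y-E')$ increases for $y>2E'$.
In both cases $H\ge\Psi(M,E')\ge\Psi(M,E)-8H/\ell$.
\end{proof}

The following values are known in the language of directed cuts.\footnote{By linear programming duality, $1/\alpha_n$ is the constant $c_n$ of Ai et al.\ \cite{AGGYZ}, who compute it for $n\le11$. For the limit $1/4$ see also \cite{ABGLS,TW}. The value of $\beta_n$ corresponds to \cite[Theorem 2.1(d)]{AGGYZ}.}
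A proof is included for completeness.

\begin{lemma}\label{values}
For all $n\ge2$, $\alpha_n\le\beta_n=4-2/\lceil n/2\rceil$.
Moreover $\alpha_2=1$, $\alpha_3=\alpha_4=2$, and $\alpha_n\to4$.
\end{lemma}

\begin{proof}
Let $h=\lfloor n/2\rfloor$.
A set serves at most $h(n-h)$ pairs, so $\beta_n\ge n(n-1)/(h(n-h))=4-2/\lceil n/2\rceil$.
The weight $1/\binom{n-2}{h-1}$ on every set of size $h$ attains this value.

The relations $\alpha_n\le\beta_n$, $\alpha_n\le\alpha_{n+1}$ and $\alpha_2=1$ are immediate.
No set serves both $(2,1)$ and $(3,2)$, so $\alpha_3\ge2$.
The sets $\{1,2\}$ and $\{1,3\}$ show that $\alpha_4\le2$.

Finally, regard optimal weights for $\alpha_n$ as a measure on the subsets of $I$, and put $T_i=\{S\,;\,i\in S\}$.
For $n\ge5$, Lemma \ref{sets} applies to $T_2,\ldots,T_n$ with $M=0$ and $E=1$.
It gives $\alpha_n\ge4/(1+8/\lfloor\sqrt{n-1}\rfloor)$.
\end{proof}

\section{Lengths of Approximate Units}

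The lower bounds in the first two subsections hold for all approximate equilibria of the following game, whatever frequencies they have.

\begin{defn}
In the \textit{betting game} $\mathcal B(\sigma)$, player $i$ chooses an element $a_i\in A_i$ and at most one bet $(j,a)$, where $j\ne i$ and $a\in A_j$.
For this bet, $j$ pays $i$ the amount $[a_j=a]-\sigma_j(a)$.
A player's payoff is her net receipt.
\end{defn}

The payoffs sum to zero and lie in $[-n,n]$.
Playing $\sigma$ without betting is a Nash equilibrium which satisfies the hypothesis of Lemma \ref{uniteq}.
Let $\Delta(\sigma_j,r)$ be the minimum of $\max_a(\nu(a)-\sigma_j(a))$ over the distributions $\nu$ on $A_j$ whose values are multiples of $1/r$.

\begin{lemma}\label{bet}
Every $\varepsilon$-equilibrium in cycles of $\mathcal B(\sigma)$ satisfies $\Delta(\sigma_j,r_{ij})\le n\varepsilon$ for all $i\ne j$.
\end{lemma}

\begin{proof}
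Let $V_i$ be the highest payoff that $i$ can obtain by rewriting her cycle.
Fix $j\ne i$.
By Lemma \ref{grain}, at each position she has a bet on $j$ with mean return at least $\Delta(\sigma_j,r_{ij})\ge0$.
Let her place these bets and keep $a_i$ constant.
Her mean payment on the bets of the others is zero when averaged over this constant with weights $\sigma_i$.
So it is nonpositive for some constant, and $V_i\ge\Delta(\sigma_j,r_{ij})$.
All the $V_i$ are therefore nonnegative.
Since the payoffs sum to zero, $\sum_iV_i\le n\varepsilon$.
\end{proof}

\subsection{Rational Profiles}

Let $\sigma$ be rational, and put $m=\lcm(m_1,\ldots,m_n)$.
A \textit{ranking} assigns a linear order $<_q$ on $I$ to each prime $q$ dividing $m$.
Its set of \textit{exposed pairs} is
\[
D=\{(i,j)\,;\ j<_qi\text{ for some prime }q\text{ dividing }m_j\}.
\]
Let $\alpha(\sigma)$ be the minimum of $\kappa(D)$ over all rankings.

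Using the same order for every prime shows that $\alpha(\sigma)\le\alpha_n<4$.
If one prime divides all the $m_j$, then $D$ contains all pairs ordered by that prime, so $\alpha(\sigma)=\alpha_n$.
If any two denominators share a prime, then $D$ is never empty, so $\alpha(\sigma)\ge1$.

\begin{thm}\label{rational}
Let $\sigma$ be a rational profile.
\begin{enumerate}[(a)]
\item For $\varepsilon>0$, every $\varepsilon$-equilibrium in cycles of $\mathcal B(\sigma)$ has length at least $(nm\varepsilon)^{-\alpha(\sigma)}$.
\item There is a constant $C$, depending only on $\sigma$, such that for $0<\varepsilon<1$
\[
(2nm\varepsilon)^{-\alpha(\sigma)}\le\Lambda(\sigma,\varepsilon)\le C\varepsilon^{-\alpha(\sigma)}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
For (a) it may be assumed that $nm\varepsilon<1$.
For each $q$, order the players by increasing $v_q(p_i)$, breaking ties arbitrarily.
If $(i,j)$ is exposed, some prime $q$ dividing $m_j$ has $v_q(p_j)\le v_q(p_i)$, so $m_j$ does not divide $r_{ij}$.
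A distribution with values in $r_{ij}^{-1}\Z$ then differs from $\sigma_j$, and so exceeds it somewhere by at least $1/(mr_{ij})$.
Lemma \ref{bet} gives $r_{ij}\ge1/(nm\varepsilon)$, and Lemma \ref{cover} proves (a).
The lower bound in (b) follows by Lemma \ref{uniteq}.

For the upper bound, fix an optimal ranking and optimal weights $w_S$.
Only sets with $w_S>0$ are used below.
Put $P=m_1\cdots m_n$ and $R=nP/\varepsilon$.
Two families of variables are read from the date $t$.

First, for each prime $q$ dividing $m$, cut the last $v_q(P)$ digits of $t$ in base $q$ into consecutive blocks of $v_q(m_j)$ digits.
Assign them to the players in the order $<_q$, starting from the least significant digit.
Write $\eta_{q,j}$ for the block of $j$, and put $e_{q,j}=\sum_{k\le_qj}v_q(m_k)$.
Knowing $t$ modulo $q^{e_{q,j}}$ is the same as knowing the blocks $\eta_{q,k}$ with $k\le_qj$.
Let $\eta_j\in\Z/m_j$ be congruent to $\eta_{q,j}$ modulo $q^{v_q(m_j)}$ for every $q$.

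Second, choose distinct primes $\lambda_S\equiv1\pmod P$, independently of $\varepsilon$.
There are infinitely many such primes by Dirichlet's theorem.
Let $N_S$ be the least power of $\lambda_S$ that is at least $R^{w_S}$, and let $x_S\in\{0,\ldots,N_S-1\}$ be the residue of $t$.
Fix a bijection from $\Z/P$ to $\prod_j\Z/m_j$, and let $(\xi_{S,j})_{j\in I}$ be the image of $x_S\bmod P$.
Since $P$ divides $N_S-1$, this vector is exactly uniform given $x_S\ne0$.

Player $j$ computes\footnote{Giving independent summands to sets of players, so that each outsider misses one of them, is the idea of replicated secret sharing \cite{ISN}.}
\[
z_j=\eta_j+\sum_{S\ni j}\xi_{S,j}\ \in\ \Z/m_j .
\]
She turns $z_j$ into an action by a map which sends the uniform distribution to $\sigma_j$.
This is a cycle with $p_j=\prod_qq^{e_{q,j}}\prod_{S\ni j}N_S$.
Hence
\[
L\le P\prod_SN_S\le P\Bigl(\prod_S\lambda_S\Bigr)R^{\alpha(\sigma)}.
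\]

To verify (\ref{unit}), condition on $t\equiv b\pmod{p_i}$.
The blocks $\eta_{q,j}$ with $i<_qj$ and the residues $x_S$ with $i\notin S$ remain independent and uniform.
Let $F=\{S\,;\,i\notin S,\ x_S=0\}$.
Call $F$ good if every exposed pair $(i,j)$ is served by a set outside $F$.
For one exposed pair this fails with probability $\prod_{S\text{ serves }(i,j)}N_S^{-1}\le1/R$.
So $F$ is good with probability at least $1-\varepsilon/P$.

Now condition also on a good $F$, and select one summand of each $z_j$, $j\ne i$.
If $(i,j)$ is exposed, select $\xi_{S,j}$ for a serving set $S\notin F$.
Otherwise select $\eta_j$.
The selected summands are uniform, independent of each other, and independent of all the remaining summands.
So $(z_j)_{j\ne i}$ is exactly uniform, and the opponents' actions have distribution $\sigma_{-i}$.

It follows that $|\pi_i^b(a_{-i})-\sigma_{-i}(a_{-i})|\le\varepsilon/P$.
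On the support of $\sigma_{-i}$ every probability is at least $1/P$, and outside it both distributions vanish.
This proves (\ref{unit}).
\end{proof}

\begin{ex}[Fair Coins]
Let every player imitate a fair coin.
The shortest unit has length of order $\varepsilon^{-1}$ for two players, and $\varepsilon^{-2}$ for three or four.
For four players the construction uses the lengths
\[
p_1=2NN',\qquad p_2=4N,\qquad p_3=8N',\qquad p_4=16,
\]
with $N$ and $N'$ of order $1/\varepsilon$.
The powers of $2$ are the nested lengths of \cite{SS}, and they hide each player from those before her.
The two odd factors hide her from those after her.
As $n$ grows, the exponent tends to $4$ by Lemma \ref{values}.
\end{ex}

\subsection{Arbitrary Games}

If the bound has to hold uniformly over all games, the denominators no longer help, and every ordered pair must be served.

\begin{thm}\label{all}
Fix $n\ge2$ and $k$, and recall that $\beta_n=4-2/\lceil n/2\rceil$.
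Consider the $n$-player games with at most $k$ actions per player and payoffs in $[-1,1]$.
\begin{enumerate}[(a)]
\item For $0<\varepsilon<1$, each of them has an $\varepsilon$-equilibrium in cycles of length at most $C\varepsilon^{-\beta_n}$, where $C$ depends only on $n$ and $k$.
\item If $k\ge4n-2$ and $0<\varepsilon<1/(2n^2)$, then in one of them every $\varepsilon$-equilibrium in cycles has length at least $(3n^2\varepsilon)^{-\beta_n}$.
\end{enumerate}
\end{thm}

\begin{proof}
For (b), put $\theta=2n^2\varepsilon$ and $\sigma_j=(\theta,1-\theta)$ for all $j$.
Take $\mathcal B(\sigma)$ with payoffs divided by $n$.
It has $4n-2$ actions per player.
In an $\varepsilon$-equilibrium, Lemma \ref{bet} shows that some multiple of $1/r_{ij}$ lies in $[\theta/2,3\theta/2]$.
Thus $r_{ij}\ge1/(3n^2\varepsilon)$ for all pairs.
If this number is at most $1$ the claim is trivial, and otherwise Lemma \ref{cover} applies.

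For (a), let $\sigma$ be any Nash equilibrium.
Implied constants below depend only on $n$.
Let $\mathcal S$ be the family of subsets of $I$ of size $h=\lfloor n/2\rfloor$, and let $K=\binom{n-2}{h-1}$, so that $|\mathcal S|=K\beta_n$.
Given $X\ge2$, use Bertrand's postulate to choose distinct primes $N_S$, $S\in\mathcal S$, with $X+1\le N_S=O(X)$.
Put $p_j=\prod_{S\ni j}N_S$.
Then $L=O(X^{K\beta_n})$ and $r_{ij}\ge X^K$.

Divide $[0,1)$ into half-open intervals $Q_{j,a}$ of lengths $\sigma_j(a)$.
For an invertible $c_j\in\Z/p_j$, to be chosen later, let $f_j(t)=a$ when the fractional part of $c_jt/p_j$ lies in $Q_{j,a}$.\footnote{The averaging over multipliers that follows is the standard method for good lattice points; see \cite{Nied}.}
For $y\in\{0,\ldots,p_j-1\}$ write
\[
[y/p_j\in Q_{j,a}]=\rho_j(a)+g_{j,a}(y),
\]
where $g_{j,a}$ is a function on $\Z/p_j$ of mean zero.
Then $|\rho_j(a)-\sigma_j(a)|\le1/p_j$.
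Expanding the product of these indicators gives
\begin{equation}\label{expand}
\Bigl|\pi_i^b(a_{-i})-\prod_{j\ne i}\rho_j(a_j)\Bigr|
\le\sum_{\emptyset\ne J\subseteq I\setminus\{i\}}\Bigl|\E_b\prod_{j\in J}g_{j,a_j}(c_jt)\Bigr|,
\end{equation}
where $\E_b$ is the expectation given $t\equiv b\pmod{p_i}$.
If $J=\{j\}$, the point $c_jt/p_j$ is uniform on $r_{ij}$ equally spaced points modulo $1$.
So the term is at most $1/r_{ij}+1/p_j\le2X^{-K}$.

Suppose next that $|J|\ge2$, so that $n\ge3$.
Expand $g_{j,a}$ in the characters of $\Z/p_j$, indexed by $-p_j/2<u\le p_j/2$.
The coefficient at $u=0$ vanishes.
The others are geometric sums, of modulus at most $1/(p_j|\sin(\pi u/p_j)|)\le1/(2|u|)$.
A product of characters with indices $(u_j)_{j\in J}$ has conditional expectation zero unless
\begin{equation}\label{dual}
L/p_i\quad\text{divides}\quad\sum_{j\in J}u_jc_jL/p_j.
\end{equation}
So the term for $J$ is at most $Y_{i,J}$, the sum of $\prod_{j\in J}1/(2|u_j|)$ over the tuples of nonzero indices satisfying (\ref{dual}).
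This bound does not depend on $b$ or $a_{-i}$.

Choose the $c_j$ independently and uniformly among the invertible residues.
The residues $c_j\bmod N_S$, for $j\in S$, are then independent and uniform among the nonzero residues.
Let $\mathcal S'$ consist of the $S\in\mathcal S$ that meet $J$ and miss $i$.
Take distinct $j,j'\in J$.
There are $K$ sets containing $j$ but not $i$, and, as $h\le n-2$, there is one containing $j'$ but neither $i$ nor $j$.
Hence $|\mathcal S'|\ge K+1$.

For each $S\in\mathcal S'$ pick $j(S)\in S\cap J$.
Condition (\ref{dual}) requires the sum to vanish modulo $N_S$.
This event involves only the residues $c_j\bmod N_S$ with $j\in S$.
Unless $N_S$ divides $u_{j(S)}$, its probability is at most $1/(N_S-1)\le1/X$.
By independence, (\ref{dual}) has probability at most
\[
\prod_{S\in\mathcal S'}\bigl([N_S\text{ divides }u_{j(S)}]+1/X\bigr).
\]
The sum of $1/(2|u|)$ over the nonzero multiples $u$ of an integer $d$ with $|u|\le L$ is at most $(1+\ln L)/d$.
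Expanding the last product, and using that the $N_S$ are distinct primes, therefore gives
\[
\E\,Y_{i,J}\le(1+\ln L)^n\prod_{S\in\mathcal S'}\Bigl(\frac1{N_S}+\frac1X\Bigr)
\le(1+\ln L)^n(2/X)^{K+1}=O(X^{-K}).
\]

Fix multipliers for which the sum of all the $Y_{i,J}$ is at most its expectation.
By (\ref{expand}), $|\pi_i^b(a_{-i})-\sigma_{-i}(a_{-i})|=O(X^{-K})$ for all $i$, $b$ and $a_{-i}$.
Each $f_i(b)$ is a best reply to $\sigma_{-i}$, so no player can gain more than $O(k^{n-1}X^{-K})$.
Taking $X^K$ to be a large constant multiple of $k^{n-1}/\varepsilon$ proves (a).
\end{proof}

The game in (b) depends on $\varepsilon$, but the exponent cannot be lowered for a fixed game either.

\begin{ex}[A Liouville Coin]
Take $\mathcal B(\sigma)$ with $\sigma_j=(\theta,1-\theta)$ and $\theta=\sum_{s\ge1}2^{-s!}$.
Let $\theta_s$ be the $s$-th partial sum, and put $\eta=\theta-\theta_s$ and $\varepsilon=\eta/(2n)$.
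A multiple of $1/r$ within $n\varepsilon$ of $\theta$ is different from $\theta_s$, so its distance from $\theta_s$ lies between $2^{-s!}/r$ and $3\eta/2$.
Since $\eta$ is of order $2^{-(s+1)!}$, this forces $r\ge\varepsilon^{-1+o(1)}$.
By Lemmas \ref{bet} and \ref{cover}, along this sequence every $\varepsilon$-equilibrium in cycles has length at least $\varepsilon^{-\beta_n+o(1)}$.
\end{ex}

\subsection{Many Players}

The constants above grow quickly with $n$, so they do not yet allow a comparison with the length $m^n$ in \cite{SS}.
The next result treats the number of players and the error together.
Put
\[
\psi(\gamma)=\Psi(1,\gamma)=\begin{cases}(1+\gamma)^2&\text{if }\gamma\le1,\\4\gamma&\text{if }\gamma\ge1.\end{cases}
\]

\begin{thm}\label{many}
Fix $m\ge2$, and let $\sigma^{(n)}$ be the profile in which each of $n$ players is uniform on $m$ actions.
As $n\to\infty$, uniformly in $\gamma>0$,
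\[
\log_m\Lambda\bigl(\sigma^{(n)},m^{-\gamma n}\bigr)=(1+o(1))\,\psi(\gamma)\,n.
\]
\end{thm}

\begin{proof}
Write $\varepsilon=m^{-\gamma n}$ and $\psi=\psi(\gamma)\ge1$.

\textit{Lower bound.}
Take an $\varepsilon$-unit and a prime $q$ dividing $m$.
Number the players so that $v_q(p_1)\le\cdots\le v_q(p_n)$.
For $j<i$, the prime $q$ does not divide $r_{ij}$, so the distribution of $j$'s action at a position of $i$ is not uniform.
Two of its values differ by at least $1/r_{ij}$ and by at most $2\varepsilon/m$.
Hence $r_{ij}\ge1/\varepsilon$.

For $i\ge2$, the distribution $\pi_i^b$ is then not uniform either.
Two of its values differ by at least $p_i/L$ and by at most $2\varepsilon m^{1-n}$.
Hence $L/p_i\ge m^{n-2}/\varepsilon$.
Apply Lemma \ref{sets} to $T_2,\ldots,T_n$, using (\ref{measure}) with logarithms to base $m$.
This gives
\[
\Bigl(1+\frac8{\lfloor\sqrt{n-1}\rfloor}\Bigr)\log_mL\ge\Psi(n-2,\gamma n)\ge(n-2)\psi.
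\]

\textit{Parameters for the upper bound.}
Fix $0<\delta\le1/48$.
Below, $n$ is large in terms of $m$ and $\delta$ only.
Let $x_0=\min(\gamma/(1+\gamma),1/2)$ and $x=\max(x_0,\delta)$.
Then
\begin{equation}\label{param}
\psi x_0(1-x_0)=\gamma,\qquad\psi(1-x_0)\ge1+\gamma,\qquad x(1-x)\ge\delta/2.
\end{equation}
The construction uses $B$ coprime moduli, reads $d$ digits from each, and tolerates the failure of $k$ of them, where
\[
B=\lceil n^{1/3}\rceil,\qquad d=\lceil(1+8\delta)\psi n/B\rceil,\qquad k=\lceil(\gamma n+B)/d\rceil.
\]
For large $n$,
\begin{equation}\label{erase}
\gamma n+B\le dk\le\gamma n+B+d\le\gamma n+\delta^2\psi n/4.
\end{equation}

\textit{Sharing the moduli.}
There are sets $W_1,\ldots,W_n\subseteq\{1,\ldots,B\}$ such that
\begin{align}
&|W_j\setminus W_i|\ge(1-\delta)x(1-x)B&&\text{for }i\ne j,\label{small}\\
&\Bigl|\bigcup_{j\in J}W_j\setminus W_i\Bigr|\ge(1-x-2\delta)B&&\text{for all $i$ and all $J$ with }|J|\ge B.\label{large}
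\end{align}
Indeed, put each element in each set independently with probability $x$.
By Hoeffding's inequality \cite{Hoeff}, a sum of $B$ independent indicators differs from its mean by at least $\theta B$ with probability at most $2e^{-2\theta^2B}$.
So (\ref{small}) and the bounds $|W_i|\le(x+\delta)B$ all hold, except with probability at most $2n^2e^{-\delta^4B/2}$.
The probability that the union of some $B$ of the sets misses at least $\delta B$ elements is at most $n^B2^B(1-\delta)^{\delta B^2}$.
Both probabilities tend to zero.

For a nonempty $J\subseteq I\setminus\{i\}$ and $F\subseteq\{1,\ldots,B\}$ with $|F|\le k$, put
\[
w(J,i,F)=d\,\Bigl|\bigcup_{j\in J}W_j\setminus(W_i\cup F)\Bigr|.
\]
By (\ref{param}), $d$ times the right side of (\ref{small}) is at least
\[
(1+\delta)\psi nx(1-x)\ge\gamma n+\delta^2\psi n/2.
\]
Also $1-x-2\delta\ge(1-6\delta)(1-x_0)$ and $(1+8\delta)(1-6\delta)\ge1+\delta$.
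So $d$ times the right side of (\ref{large}) is at least $(1+\gamma)n+\delta\psi n/2$.
Subtracting $dk$ and using (\ref{erase}) gives
\begin{equation}\label{digits}
w(J,i,F)\ge\delta^2n/4\ \text{ always},\qquad w(J,i,F)\ge n+\delta^2n/4\ \text{ if }|J|\ge B.
\end{equation}

\textit{Combining the digits.}
Choose vectors $c_{j,s}\in(\Z/m)^d$ independently and uniformly for $s\in W_j$, and let $c_{j,s}=0$ otherwise.
Define a homomorphism into $(\Z/m)^{n-1}$, on vectors $\xi_s\in(\Z/m)^d$, by
\[
\Phi_{i,F}:\ (\xi_s)_{s\notin W_i\cup F}\ \longmapsto\ \Bigl(\sum_{s\notin W_i\cup F}c_{j,s}\cdot\xi_s\Bigr)_{j\ne i}.
\]
If it is not onto, its cokernel has a quotient $\Z/q$ for a prime $q$ dividing $m$.
Then some nonzero $\chi\in(\Z/q)^{I\setminus\{i\}}$ satisfies $\sum_j\chi_jc_{j,s}\equiv0\pmod q$ for all $s\notin W_i\cup F$.
For a given $\chi$ with support $J$, this has probability $q^{-w(J,i,F)}$.

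There are at most $(nm)^B$ vectors $\chi$ with support smaller than $B$, and at most $q^n$ in all.
By (\ref{digits}), the probability that some $\Phi_{i,F}$ with $|F|\le k$ is not onto is at most
\[
n\,2^Bm\,\bigl((nm)^B+1\bigr)2^{-\delta^2n/4},
\]
which tends to zero.
Fix coefficients for which all these maps are onto.
Each further element of $F$ divides the size of the image by at most $m^d$.
So for $|F|>k$ the image of $\Phi_{i,F}$ has index at most $m^{d(|F|-k)}$.

\textit{The cycles.}
Let $N_s=1+s\,B!\,m^d$ for $1\le s\le B$.
These numbers are pairwise coprime, by the argument used for G\"odel's $\beta$-function: a prime dividing two of them divides their difference, hence $B!\,m^d$, hence $1$.
Let $\xi_s$ be the last $d$ digits, in base $m$, of the residue of $t$ in $\{0,\ldots,N_s-1\}$.
Given that this residue is nonzero, $\xi_s$ is uniform.
Identify the actions with $\Z/m$, and put
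\[
f_j(t)=\sum_{s\in W_j}c_{j,s}\cdot\xi_s,\qquad p_j=\prod_{s\in W_j}N_s.
\]

Condition on $t\equiv b\pmod{p_i}$, and let $F$ be the set of $s\notin W_i$ for which $N_s$ divides $t$.
Each possible value of $F$ has probability at most $m^{-d|F|}$.
Given $F$, the vector $f_{-i}(t)$ is uniform on a coset of the image of $\Phi_{i,F}$.
If $|F|\le k$, it is uniform on the whole group.
Otherwise $m^{n-1}$ times the probability of any $a_{-i}$ is either $0$ or the index of the image, and so differs from $1$ by at most $m^{d(|F|-k)}$.
Therefore, by (\ref{erase}),
\[
|m^{n-1}\pi_i^b(a_{-i})-1|\le\sum_{|F|>k}m^{-d|F|}m^{d(|F|-k)}\le2^Bm^{-dk}\le\varepsilon.
\]
So $f$ is an $\varepsilon$-unit.
Its length satisfies $\log_mL\le Bd+O(B^2\log B)\le(1+9\delta)\psi n$ for large $n$.
Since $\delta$ is arbitrary, the proof is complete.
\end{proof}

The upper bound also holds for every profile with common denominator $m$, since (\ref{unit}) is preserved when actions are merged.

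The two branches of $\psi$ have a simple meaning.
For $\gamma<1$ it is best to show each player a fraction $\gamma/(1+\gamma)$ of the moduli, because the unseen ones must carry the actions of all her opponents.
For $\gamma\ge1$ only accuracy matters, and it is best to show her half of them.
A given opponent then sees a quarter of the moduli that she does not, which explains the exponent $4$.

\section{Huge Units}\label{huge}

Let us return to Alternative Set Theory \cite{Vop}, the setting of \cite{SS}.
There $\FN$ and $\FQ$ are the classes of finite natural and finite rational numbers.
A natural number outside $\FN$ is \textit{huge}, and $x\doteq0$ means that $|x|<1/k$ for every positive $k\in\FN$.
Cycles are required to be sets.
In a game of $\tau$ periods, a block of length $L$ lies within one monad of the bird's eye view when $L/\tau\doteq0$.

\begin{prop}
Let $G$ be a finite game with payoffs in $\FQ$, let $\sigma$ be a Nash equilibrium with probabilities in $\FQ$, and let $\tau$ be huge.
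\begin{enumerate}[(a)]
\item There is an $\varepsilon$-unit of $\sigma$ with $\varepsilon\doteq0$ and $L/\tau\doteq0$.
When it is repeated for $\tau$ periods, a player who switches at any date to another cycle of the same length raises her mean payoff by at most an indiscernible amount.
\item Such a unit can have finite length if and only if $m_1,\ldots,m_n$ are pairwise coprime.
\end{enumerate}
\end{prop}

\begin{proof}
The numbers $k\le\tau$ for which there is a $(1/k)$-unit with $kL\le\tau$ form a set.
This set contains every finite $k\ge2$, so its largest element is huge.
This gives the unit.
Let $u$ bound the absolute values of the payoffs.
The periods after a switch consist of complete blocks of length $L$ and fewer than $L$ further periods.
By Lemma \ref{uniteq}, the gain in mean payoff is at most $2u\varepsilon+2uL/\tau\doteq0$.

For a unit of finite length, the least $\varepsilon$ satisfying (\ref{unit}) belongs to $\FQ$.
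It is indiscernible from $0$ only if it equals $0$.
So (b) follows from Proposition \ref{exact}.
\end{proof}

\section{Concluding Remarks}

The interpretation of a rational mixed equilibrium as a fast deterministic pattern survives when the players may rewrite their cycles at fixed lengths.
However, a unit that looks exact to every player can be finite only when the denominators are pairwise coprime.
In all other cases the unit must be huge, although it still fits within one monad.

For a fixed rational profile, and for the worst game of a fixed and sufficiently large size, the bounds above leave only constant factors open.
For many players the result concerns the logarithm of the length and the relative error in (\ref{unit}).
The joint dependence on $n$ and $\varepsilon$ under a weaker notion of error, such as total variation, is not determined here.

\begin{thebibliography}{99}

\bibitem{AGGYZ}
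Jiangdong Ai, Stefanie Gerke, Gregory Gutin, Anders Yeo, and Yacong Zhou.
Bounds on maximum weight directed cut.
arXiv:2304.10202, 2023.

\bibitem{ABGLS}
Noga Alon, B\'ela Bollob\'as, Andr\'as Gy\'arf\'as, Jen\H{o} Lehel, and Alex Scott.
Maximum directed cuts in acyclic digraphs.
\emph{Journal of Graph Theory}, 55(1):1--13, 2007.

\bibitem{Aumann}
Robert J. Aumann.
Subjectivity and correlation in randomized strategies.
\emph{Journal of Mathematical Economics}, 1:67--96, 1974.

\bibitem{BP}
Elchanan Ben-Porath.
Repeated games with finite automata.
\emph{Journal of Economic Theory}, 59:17--32, 1993.

\bibitem{BF}
Michele Budinich and Lance Fortnow.
Repeated matching pennies with limited randomness.
arXiv:1102.1096, 2011.

\bibitem{GSM}
Eric Goles, Oliver Schulz, and Mario Markus.
Prime number selection of cycles in a predator-prey model.
\emph{Complexity}, 6(4):33--38, 2001.

\bibitem{Hoeff}
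Wassily Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{HNU}
Pavel Hub\'a\v{c}ek, Moni Naor, and Jonathan Ullman.
When can limited randomness be used in repeated games?
arXiv:1507.01191, 2015.

\bibitem{ISN}
Mitsuru Ito, Akira Saito, and Takao Nishizeki.
Secret sharing scheme realizing general access structure.
\emph{Electronics and Communications in Japan (Part III)}, 72(9):56--64, 1989.

\bibitem{Nied}
Harald Niederreiter.
\emph{Random Number Generation and Quasi-Monte Carlo Methods}.
SIAM, 1992.

\bibitem{SS}
Kiri Sakahara and Takashi Sato.
Extending games beyond the finite horizon.
arXiv:2510.08453, 2025.

\bibitem{TW}
William T. Trotter and Peter Winkler.
Ramsey theory and sequences of random variables.
\emph{Combinatorics, Probability and Computing}, 7:221--238, 1998.

\bibitem{Vop}
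Petr Vop\v{e}nka.
\emph{Mathematics in the Alternative Set Theory}.
Teubner, Leipzig, 1979.

\end{thebibliography}
\end{document}
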